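# Overlapping Mirrors for False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror methods control the false discovery rate (FDR) through symmetric null statistics, often obtained by splitting the sample. We show that neither symmetry nor disjoint samples are needed when the observations are independent and some bound, however crude, is known on the probability of selecting each null feature. Run any selection algorithm on the $K$ training sets of $K$-fold cross-validation. If each run selects each null with probability at most $\alpha$, then the number of nulls selected by all runs, divided by the geometric mean of the model sizes, has expectation at most $\alpha^{1/(K-1)}$. This sharp inequality gives finite-sample FDR control for any number of features and any dependence among them. Suppose an oracle-tuned cutoff with $\alpha\to0$ finds almost all signals with a margin, and selects a comparable number of nulls. Then our procedure has power tending to one with an arbitrarily small fraction of additional data. For a given cutoff that misses no signal, a lower bound for all procedures matches the required fraction up to a constant inside a logarithm and the rounding of $K$. A second inequality removes resampling altogether when bounds are known on the medians and Lipschitz constants of the null scores. Its power loss is confined, up to a small fraction of the features, to a window of order $(\log t)/t+n^{-1/2}$ above a large standardized oracle cutoff $t$. The term $(\log t)/t$ cannot be improved in order by any rule based on the scores alone.

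## 1 Introduction

Analysts of high-dimensional data rank features with penalized regressions, random forests, neural networks and other algorithms whose sampling distributions are poorly understood. The score of an irrelevant feature may be biased or skewed, its law may vary between features, and the scores may be strongly dependent. A good ranking is therefore much easier to produce than a cutoff with a guaranteed error rate.

Let $X\in\mathbb R^p$ be a covariate vector and $Y$ a response. The usual targets of variable selection are the hypotheses
$$H_{0j}:\ Y\perp X_j\mid X_{-j},\qquad j=1,\dots,p.\tag{1}$$
Write $\mathcal H_0$ for the set of *nulls*, $\mathcal H_1$ for the set of *non-nulls*, and $p_1=|\mathcal H_1|$. With the convention $0/0=0$, a selected set $\widehat{\mathcal H}_1$ has
$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat{\mathcal H}_1\cap\mathcal H_0|}{|\widehat{\mathcal H}_1|},\qquad \mathrm{Power}=\mathbb E\,\frac{|\widehat{\mathcal H}_1\cap\mathcal H_1|}{p_1}.$$
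The first ratio is the false discovery proportion (FDP), and $q\in(0,1)$ denotes the target level.

The procedure of Benjamini and Hochberg (1995), BH, has versions that tolerate arbitrary dependence (Benjamini and Yekutieli, 2001; Wang and Ramdas, 2022). To make $R$ discoveries, they need evidence at level $qR/p$ or smaller. Their power is thus limited by what one can prove about the far tail of each null score. Two lines of work try to avoid this limitation.

**The symmetry-based methods.** Knockoffs give finite-sample FDR control, but require a low-dimensional Gaussian linear model or the covariate distribution (Barber and Candès, 2015; Candès et al., 2018). Gaussian mirrors and data splitting give asymptotic control for symmetric, weakly dependent null statistics (Xing et al., 2023; Dai et al., 2023; Guo et al., 2026). Marginal symmetry alone does not protect the mirror cutoff under dependence (Zhang, 2026). Empirical null methods instead estimate a null law shared by the features (Efron, 2004; Roquain and Verzelen, 2022).

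Our starting point is the work of Wu, Yuan and Jiang (2026). They seek FDR control without symmetry, without the covariate distribution, without the power loss of splitting, and beyond linear models. Their bi-Gaussian mirrors (BGM) run an estimator twice under independent perturbations, and correct for asymmetry by counting statistics in a window next to the cutoff. The analysis is asymptotic and assumes uniform consistency and weak dependence. Both runs use the same observations. They are consequently exchangeable for nulls and non-nulls alike, and their agreement does not by itself measure sampling error.

**The stability-based methods.** Stability selection runs an algorithm on different observations (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013; Beinrucker et al., 2016). Its guarantees rest on disjoint subsamples, so each fit sees at most half of the data. They also bound an expected count rather than the FDR. Bach (2008) intersects bootstrapped Lasso supports to obtain selection consistency. Stability limits selection bias in the theory of privacy and adaptive data analysis (Thakurta and Smith, 2013; Bassily et al., 2016). Zrnic and Fithian (2024) correct only for selections that were plausible given the data.

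In this paper, we keep two ideas from BGM: comparing repeated runs, and counting scores near the cutoff. We obtain a finite-sample theorem for each.

1. **Any algorithm.** We compare runs on training sets that overlap almost entirely. Given independent observations and a crude bound on each null's selection probability, this controls the FDR under arbitrary dependence among features (Theorems 1 and 2). Where an oracle cutoff recovers almost all signals and the crude bound at that cutoff tends to zero, an arbitrarily small fraction of additional data suffices (Theorem 3). Theorem 4 gives a lower bound on that fraction.
2. **Stable scores.** If the null scores have known bounds on their medians and Lipschitz constants, a count that includes the scores just below the cutoff bounds the number of nulls above it (Theorems 5 and 6). No resampling is needed. The width of the window has optimal order in the Gaussian setting (Theorem 7).

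The underlying tools, the Loomis–Whitney and Gaussian isoperimetric inequalities, are classical. The new step is to turn them into bounds on an expected *ratio* that do not involve $p$ or the joint law of the features. Table 1 compares the methods.

**Table 1.** Requirements and guarantees.

| Method | Information needed | Finite-sample FDR | Arbitrary dependence | Fits may use nearly all data |
|---|---|---|---|---|
| Benjamini–Yekutieli | far null tails | ✓ | ✓ | ✓ |
| Model-X knockoffs | covariate law | ✓ | ✓ | ✓ |
| Gaussian mirrors | symmetry | × | × | ✓ |
| Data splitting | symmetry | × | × | × |
| BGM | uniform consistency | × | × | ✓ |
| Stability selection | marginal bound | × | ✓ | × |
| Algorithm 1 | marginal bound | ✓ | ✓ | ✓ |

Section 2 develops the methods and their theory. Section 3 verifies the assumptions in three settings, and Section 4 discusses limitations. All proofs are in the supplementary materials at the end.

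## 2 Methodology and theoretical properties

### 2.1 Model setup and hypothesis testing

Let $Z_1,\dots,Z_n$ be independent observations, for instance $Z_i=(X_i,Y_i)$. They need not be identically distributed. All spaces are standard Borel and all algorithms are Borel maps. The set $\mathcal H_0$ may be the null set of (1) or any other fixed set of features. Statements about power assume $p_1\ge1$.

Partition the observations into $K\ge2$ fixed folds of nearly equal size. The $k$-th *training set* consists of all folds except the $k$-th. From any training set, an algorithm returns numbers $P_1,\dots,P_p\in[0,1]$, small values indicating importance. It may tune itself on that set, and each run may use its own independent random seed.

**Assumption 1 (Crude marginal bound).** *On every training set that is used, $\mathbb P(P_j\le\alpha)\le\alpha$ for all $j\in\mathcal H_0$ and $\alpha\in(0,1)$.*

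The $P_j$ are p-values, but they may be far too conservative for BH. If a score satisfies only $\mathbb EW_j^2\le\theta^2$ under the null, we may take $P_j=\min(1,\theta^2/W_j^2)$. BH would then need $|W_j|\ge\theta\sqrt{p/(qR)}$ to make $R$ discoveries. Section 3.2 uses normalized ranks, with which BH never rejects. Some marginal bound is unavoidable, because the outputs of an algorithm cannot distinguish a signal from a null that it always selects.

### 2.2 The overlapping mirrors

Let $S_k$ be the set selected from the $k$-th training set, and put
$$I=\bigcap_{k=1}^KS_k,\qquad G=\Big(\prod_{k=1}^K|S_k|\Big)^{1/K}.$$
The features selected by some runs but not by all play the role of the negative statistics in a mirror method. If there are few of them, then $I$ can contain few nulls.

**Theorem 1.** *Suppose that the folds are independent and that $\mathbb P(j\in S_k)\le\alpha$ for every $j\in\mathcal H_0$ and every $k$. Then*
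$$\mathbb E\,\frac{|I\cap\mathcal H_0|}{G}\le\alpha^{1/(K-1)}.\tag{2}$$
*For each $K\ge2$ and $\alpha\in(0,1)$, the right side cannot be decreased.*

For $K=2$ the training sets are disjoint, and (2) is in the spirit of screening and cleaning (Wasserman and Roeder, 2009). For large $K$, any two runs share almost all their data, yet the bound still tends to zero with $\alpha$. As an example, take $K=5$ and $\alpha=10^{-6}$. Reporting $I$ whenever $|I|\ge0.32\,G$, and nothing otherwise, has FDR at most $0.1$ for every $p$.

### 2.3 A self-tuning procedure for FDR control

The best $K$ and $\alpha$ are unknown, so we try several.

> **Algorithm 1: The overlapping mirror procedure**
>
> **Input:** The data, the level $q$, and a fixed countable list of candidates $(K,\alpha)$ with positive weights $w$ of total at most one.
>
> 1. For each listed $K$, compute $P_j^{(k)}$ on the training sets $k=1,\dots,K$.
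> 2. For each candidate, form $S_k=\{j:P_j^{(k)}\le\alpha\}$ and the corresponding $I$ and $G$.
> 3. Say that the candidate *passes* if $\alpha^{1/(K-1)}G\le qw|I|$.
>
> **Output:** The union $\widehat{\mathcal H}_1$ of the sets $I$ of all passing candidates.

The *default list* has $2\le K\le K_{\max}\le n$ and $\alpha=e^{-\sqrt i}$ for integers $i\ge1$, with $w=1/\{K(K-1)i(i+1)\}$. Each $K$ costs $K$ runs of the algorithm, however many cutoffs are tried. The weighting follows the e-value arguments of Wang and Ramdas (2022) and Ren and Barber (2024).

**Theorem 2.** *Under Assumption 1, Algorithm 1 has $\mathrm{FDR}\le q$ for all $n$ and $p$.*

This theorem places no condition on the signals, the model, the shape of the null laws or the dependence among features. We next compare the procedure with the underlying algorithm at its best cutoff.

**Theorem 3.** *(a) Consider a candidate $(K,\alpha)$ of weight $w$. Suppose that each $S_k$ misses on average at most $\gamma p_1$ non-nulls and contains on average at most $Cp_1$ nulls. Then*
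$$\mathrm{Power}\ge1-K\gamma-\frac{C+1}{qw}\,\alpha^{1/(K-1)}.\tag{3}$$

*(b) Use the default list along a sequence of problems, with $q$ fixed. Suppose that there are a fixed $K\le K_{\max}$, a fixed $\epsilon\in(0,1)$ and cutoffs $\alpha^*\to0$ such that, on each of the $K$ training sets,*
$$\mathbb E\,\#\{j\in\mathcal H_0:P_j\le\alpha^*\}=O(p_1),\qquad \mathbb E\,\#\{j\in\mathcal H_1:P_j>(1-\epsilon)\alpha^*\}=o(p_1).$$
*Then $\mathrm{Power}\to1$.*

Thus, if the algorithm succeeds in this sense with $m$ observations, Algorithm 1 succeeds with $n=mK/(K-1)$ observations, for $K$ as large as we wish. It knows neither $\alpha^*$ nor the appropriate $K$. No stability of the algorithm is assumed. Unlike validation on a small hold-out set, the argument does not need the algorithm to be informative on small samples.

The next result shows how many additional observations are needed.

**Theorem 4.** *Fix $\alpha\in(0,1)$, $C>0$ and integers $n\ge m\ge1$. For each $p_1$ there is a family of models with i.i.d. observations and $p_1$ non-nulls, together with an algorithm satisfying Assumption 1, such that the following hold.*

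*(a) From $m$ observations, $\{j:P_j\le\alpha\}$ contains every non-null and on average at most $Cp_1$ nulls.*

*(b) Every procedure that uses $n$ observations and has $\mathrm{FDR}\le q$ throughout the family has worst-case power at most $q+qC^{-1}\alpha^{1-n/m}+o(1)$ as $p_1\to\infty$.*

For $q\le1/4$, attaining power $1/2$ therefore requires
$$\frac nm-1\ge\frac{\log\{C/(4q)\}}{\log(1/\alpha)}.$$
By (3) with $\gamma=0$ and $w=1$, Algorithm 1 with a single candidate attains it as soon as
$$\frac nm-1=\frac1{K-1}\ge\frac{\log\{2(C+1)/q\}}{\log(1/\alpha)}.$$
For $C\ge1$, the arguments of the two logarithms differ by a factor of at most 16.

### 2.4 A window procedure for stable scores

Theorem 3 concerns almost complete recovery, and Algorithm 1 needs repeated runs. For stable scores both restrictions can be removed. We work in either of two settings.

* **Product setting.** The vector $Z=(Z_1,\dots,Z_n)$ has independent coordinates. Put $\delta=\sqrt{2/n}$ and $d(x,x')=\delta\,\#\{i:x_i\ne x_i'\}$. The *admissible* radii are $\delta,2\delta,\dots$.
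* **Gaussian setting.** The data, which may be correlated, are a function of a standard Gaussian vector $Z$. Here $d$ is Euclidean distance, $\delta=0$, and every $r>0$ is admissible.

Let $A^r=\{y:d(x,y)\le r\text{ for some }x\in A\}$. Write $\Phi$ for the standard normal distribution function, $\phi$ for its density, and $\bar\Phi=1-\Phi$.

**Lemma 1.** *In either setting, for Borel $A$ and admissible $r$,*
$$\mathbb P(Z\in A^r)\ge\Phi\big(\Phi^{-1}(\mathbb P(Z\in A))+r\big).$$

The Gaussian case is the isoperimetric theorem of Sudakov and Tsirelson (1974) and Borell (1975). The product case is a form of the blowing-up lemma (Ahlswede et al., 1976; see also Bobkov and Götze, 1999). We prove it because we need an explicit constant that is free of the marginal laws.

**Theorem 5.** *Let $r$ be admissible. Let $I(\cdot)$ and $O(\cdot)$ be maps to subsets of $\{1,\dots,p\}$ such that $I(x')\subseteq O(x)$ whenever $d(x,x')\le2r$. If $\mathbb P\{j\in I(Z)\}\le\bar\Phi(z)$ for all $j\in\mathcal H_0$, then*
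$$\mathbb E\,\frac{|I(Z)\cap\mathcal H_0|}{|O(Z)|}\le\frac{\bar\Phi(z)}{\bar\Phi(z-r)}.$$

The proof enlarges small sets and counts their overlaps, a device used for partitions by Vander Woude et al. (2023). We apply the theorem to full-sample scores $W_j=W_j(Z)$.

**Assumption 2 (Stable null scores).** *There are known $\theta\in\mathbb R$ and $L>0$ such that, for every $j\in\mathcal H_0$, we have $\mathbb P(W_j>\theta)\le1/2$ and $|W_j(x)-W_j(x')|\le L\,d(x,x')$ for all $x,x'$.*

In the product setting, if replacing one observation changes a score by at most $c$, we may take $L=c\sqrt{n/2}$. Non-null scores are unrestricted. Define
$$T_j=(W_j-\theta)/L,\qquad N(t)=\#\{j:T_j>t\}.$$

**Proposition 1.** *(a) Under Assumption 2, for $s\ge0$ and admissible $r$,*
$$\mathbb E\,\frac{\#\{j\in\mathcal H_0:T_j>s+2r\}}{N(s)}\le e^{-rs}.\tag{4}$$

*(b) In the product setting, suppose that a deterministic algorithm selects each null with probability at most $\alpha\in(0,1)$ on the full sample. Let $I$ and $O$ be the intersection and the union of its outputs over all deletions of at most $2\lceil\sqrt{n\log(1/\alpha)}\rceil$ observations. Then $\mathbb E(|I\cap\mathcal H_0|/|O|)\le2\alpha$.*

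Part (b) does not use Assumption 2. It gives an error guarantee for deletion checks of the kind studied by Broderick et al. (2020), although its sets may be costly to compute. Part (a) needs only counts, and leads to the following rule.

> **Algorithm 2: The window mirror procedure**
>
> **Input:** The scores $T_1,\dots,T_p$ and the level $q$.
>
> 1. For integers $a,b\ge1$, let $r_{ab}$ be the smallest admissible radius that is at least $b/\sqrt a$. Put $t_{ab}=\sqrt a+2r_{ab}$.
> 2. Say that $(a,b)$ *passes* if $a(a+1)b(b+1)e^{-b}N(\sqrt a)\le qN(t_{ab})$.
> 3. Let $\tau$ be the smallest $t_{ab}$ among passing pairs.
>
> **Output:** $\widehat{\mathcal H}_1=\{j:T_j>\tau\}$.

The minimum exists because pairs with $N(\sqrt a)=0$ pass, and only finitely many $t_{ab}$ lie below any bound.

**Theorem 6.** *(a) Under Assumption 2, Algorithm 2 has $\mathrm{FDR}\le q$ for all $n$ and $p$.*

*(b) For every data set, every $t\ge1$ and every $\eta\in(0,1]$, it selects all but at most $\eta N(t)$ of the features with $T_j>t+h$, where*
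$$h=\frac4t\log\frac{34t^4}{q\eta}+2\delta.$$

Part (b) holds pathwise, so it applies to an oracle who sees $\mathcal H_0$ and chooses a cutoff $t\ge1$ with FDP at most $1/2$. Such a cutoff has $N(t)\le2p_1$. Take $\eta=1/t$ and keep $q$ fixed. Algorithm 2 then finds all the oracle's signals, except for at most $2p_1/t$ of them and those in a window of width $O((\log t)/t+\delta)$ as $t\to\infty$. In that regime, overstating $L$ by a constant factor changes only the constant in this width. The order of the first term is optimal.

**Theorem 7.** *For every sufficiently large integer $J$ there is a dimension $p$ with the following property. Consider any possibly randomized function of the scores that has $\mathrm{FDR}\le q$ in all Gaussian-setting models satisfying Assumption 2 with $\theta=0$ and $L=1$. Then there are such a model and a cutoff $t\in(J,2J]$ for which:*

* *every non-null score exceeds $t+(\log t)/(2t)$ almost surely;*
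* *the set $\{j:T_j>t\}$ has FDR at most $2/J$;*
* *the procedure makes a discovery with probability at most $q+3J^{-1/4}$.*

## 3 Applications

### 3.1 Estimators with a coordinatewise risk bound

Let $\beta\in\mathbb R^p$ be a parameter that vanishes on $\mathcal H_0$, such as the coefficient vector of a generalized linear model. Let $\widehat\beta$ be any estimator.

**Corollary 1.** *Suppose that $\mathbb E(\widehat\beta_j-\beta_j)^2\le\theta^2$ for all $j$ on every training set, with $\theta>0$ known. Then Algorithm 1 with $P_j=\min(1,\theta^2/\widehat\beta_j^2)$ has $\mathrm{FDR}\le q$.*

*With the default list its power tends to one if, for some fixed $K\le K_{\max}$ and $\epsilon>0$, there are cutoffs $t$ such that $t/\theta\to\infty$, $\min_{\mathcal H_1}|\beta_j|\ge(1+\epsilon)t$, and $\mathbb E\,\#\{j\in\mathcal H_0:|\widehat\beta_j|\ge t\}=O(p_1)$ on each of the $K$ training sets.*

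Suppose, for example, that the nulls happen to satisfy $\mathbb P(|\widehat\beta_j|\ge x)\le2e^{-mx^2/(2\sigma^2)}$ on $m$ observations. Put $t_0=\sigma\sqrt{2\log(p/p_1)/n}$. If $\theta=o(t_0)$ and $K_{\max}\to\infty$, then signals of size $(1+\epsilon)t_0$ are found with power tending to one. To see this, take $t=(1+\epsilon/2)t_0$ and choose $K$ with $(1+\epsilon/2)^2(1-2/K)\ge1$. The value $t_0$ is the oracle boundary for independent Gaussian statistics (Arias-Castro and Chen, 2017). The procedure uses neither $\sigma$ nor the form of the tail.

A model-free instance is $\beta_j=\mathbb E\,\mathrm{Cov}(X_j,Y\mid X_{-j})$, which vanishes under (1). For i.i.d. data, estimate it by averaging products of residuals (Shah and Peters, 2020), with the two regressions fitted on auxiliary data and held fixed. Suppose that the product of their $L_2$ errors is at most $b$ and that each residual product has variance at most $v^2$. The bias is at most $b$ by the Cauchy–Schwarz inequality, so $\theta^2=b^2+v^2/\lfloor n/2\rfloor$ is valid.

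### 3.2 Arbitrary ranking algorithms

**Corollary 2.** *Let the observations be i.i.d. Suppose that the nulls can be divided into unknown classes, each of size at least a known $M$, such that permuting covariates within a class preserves the law of $(X,Y)$. Rank the features by any permutation-equivariant algorithm, breaking ties at random. Then Algorithm 1 with $P_j=\min(1,\mathrm{rank}_j/M)$ has $\mathrm{FDR}\le q$.*

*With the default list its power tends to one if $p_1=o(M)$ and, for some fixed $K\le K_{\max}$ and $C$, the top $Cp_1$ features miss $o(p_1)$ non-nulls on average on each of the $K$ training sets.*

This is an exchangeability condition of the kind used by Meinshausen and Bühlmann (2010). It allows any response model and lets the nulls depend on the signal covariates. Lasso paths, forest importances and BGM scores can all supply the ranking.

### 3.3 Penalized linear regression without resampling

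Let $\boldsymbol Y=\boldsymbol X\beta+\varepsilon$, where $\boldsymbol X$ is any fixed design and $\mathcal H_0=\{j:\beta_j=0\}$. The noise is centered Gaussian with unknown covariance at most $\sigma^2$ times the identity, where $\sigma$ is known. Let $\widehat\beta^{(-j)}$ minimize $\frac12\|\boldsymbol Y-\boldsymbol X_{-j}b\|^2$ plus a finite, convex, coercive penalty. For unit vectors $u_j$ depending only on $\boldsymbol X$, as in debiasing (Zhang and Zhang, 2014), set
$$W_j=\big|u_j^\top(\boldsymbol Y-\boldsymbol X_{-j}\widehat\beta^{(-j)})\big|,\qquad \mu=\max_j\|\boldsymbol X_{-j}^\top u_j\|_\infty.$$

**Corollary 3.** *Suppose that a known $B$ satisfies $\mathbb P(\|\widehat\beta^{(-j)}-\beta_{-j}\|_1\le B)\ge3/4$ for each null $j$. Then Theorem 6 applies with $L=\sigma$ and $\theta=2\sigma+\mu B$.*

The bias bound $\mu B$ need not be negligible. Nor is it added to the cutoff: once an oracle's cutoff exceeds $\theta$ by a diverging multiple of $\sigma$, the window in Theorem 6 has width $o(\sigma)$ on the scale of $W_j$.

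## 4 Concluding remarks

A null feature that is rarely selected is even more rarely selected in a way that survives changes to the data. Theorems 1 and 5 quantify this fact relative to the size of the selected set, which is what FDR control requires.

Both procedures need a known marginal bound, and neither protects against a null that violates it. The power guarantee for arbitrary algorithms covers almost complete recovery only. The default grids were chosen for short proofs and will be conservative in moderate dimensions. We have not studied numerical performance. A short list of candidates fixed in advance retains the FDR guarantee with smaller constants.

## Supplementary materials

### S.1 Proofs of Theorems 1–3

We use the functional Loomis–Whitney inequality (Loomis and Whitney, 1949; Finner, 1992). If $U_1,\dots,U_K$ are independent and each $f_k\ge0$ is a function of $(U_l)_{l\ne k}$, then
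$$\mathbb E\prod_kf_k^{1/(K-1)}\le\prod_k(\mathbb Ef_k)^{1/(K-1)}.\tag{5}$$

**Proof of Theorem 1.** Let $U_k$ consist of fold $k$ and the seed of run $k+1$, with indices modulo $K$. Then $S_k$ does not depend on $U_k$. Fix $j\in\mathcal H_0$. Applying (5) to the indicators of $\{j\in S_k\}$ gives $\mathbb P(j\in I)\le\alpha^{K/(K-1)}$.

Put $f_{jk}=\mathbf 1\{j\in S_k\}/|S_k|$, so that $\mathbf 1\{j\in I\}/G=\mathbf 1\{j\in I\}\prod_kf_{jk}^{1/K}$. Hölder's inequality, (5) and the arithmetic–geometric mean inequality give
$$
\begin{aligned}
\mathbb E\,\frac{\mathbf 1\{j\in I\}}G
&\le\mathbb P(j\in I)^{1/K}\Big(\mathbb E\prod_kf_{jk}^{1/(K-1)}\Big)^{(K-1)/K}\\
&\le\alpha^{1/(K-1)}\prod_k(\mathbb Ef_{jk})^{1/K}
\le\frac{\alpha^{1/(K-1)}}K\sum_k\mathbb Ef_{jk}.
\end{aligned}
$$
Since $\sum_jf_{jk}\le1$ for each $k$, summing over $j\in\mathcal H_0$ proves (2).

For sharpness, let every feature be null. Let each fold be a vector in $\{0,1\}^p$ with independent entries, each equal to zero with probability $\alpha^{1/(K-1)}$. Select the coordinates that vanish throughout the training set. As $p\to\infty$, we have $|I|/p\to\alpha^{K/(K-1)}$ and $G/p\to\alpha$ in probability. Because $|I|\le G$, the left side of (2) tends to $\alpha^{1/(K-1)}$. ∎

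**Proof of Theorem 2.** The FDP of a union is at most the sum of the FDPs of its members. Hence
$$\mathrm{FDP}\le\sum_{\text{passing}}\frac{|I\cap\mathcal H_0|}{|I|}\le q\sum_{\text{all candidates}}w\,\alpha^{-1/(K-1)}\frac{|I\cap\mathcal H_0|}{G}.$$
Take expectations and apply Theorem 1. ∎

**Proof of Theorem 3.** If the candidate passes, then $I\subseteq\widehat{\mathcal H}_1$. Otherwise $|I|<\alpha^{1/(K-1)}G/(qw)$. In both cases,
$$|\widehat{\mathcal H}_1\cap\mathcal H_1|\ge|I\cap\mathcal H_1|-\alpha^{1/(K-1)}G/(qw).$$
A union bound gives $\mathbb E|I\cap\mathcal H_1|\ge(1-K\gamma)p_1$. Also $\mathbb EG\le K^{-1}\sum_k\mathbb E|S_k|\le(C+1)p_1$. This proves (a).

For (b), the ratios of consecutive grid points $\alpha_i=e^{-\sqrt i}$ tend to one. Eventually, therefore, some $\alpha_i$ lies in $[(1-\epsilon)\alpha^*,\alpha^*]$, and its index tends to infinity. For this candidate $\gamma\to0$, $C=O(1)$, and
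$$\alpha_i^{1/(K-1)}/w=K(K-1)\,i(i+1)\,e^{-\sqrt i/(K-1)}\to0.$$
Now apply (a). ∎

### S.2 Proof of Theorem 4

Let $p=p_1+\lfloor Cp_1/\alpha\rfloor$, and index the models by the sets $\mathcal H_1$ of size $p_1$. An observation is a vector in $\{0,1\}^p$ with independent entries. Non-null entries are zero, and null entries are zero with probability $\alpha^{1/m}$. From $m'$ observations, set $P_j=\alpha^{m'/m}$ if coordinate $j$ always vanishes, and $P_j=1$ otherwise. Assumption 1 and part (a) follow directly.

Draw $\mathcal H_1$ uniformly, and let $U$ be the set of coordinates that vanish in all $n$ observations. The likelihood is constant over the sets $\mathcal H_1\subseteq U$ and zero elsewhere. Given the data and any external randomness, each feature is therefore null with probability at least $\nu=1-p_1/|U|$. It follows that
$$q\ge\mathbb E\big[\nu\,\mathbf 1\{\widehat{\mathcal H}_1\ne\varnothing\}\big].$$

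The variable $|U|-p_1$ is binomial with parameters $p-p_1$ and $\alpha^{n/m}$. Hence $\nu\to x/(1+x)$ in $L_1$, where $x=C\alpha^{n/m-1}$. Consequently $\mathbb P(\widehat{\mathcal H}_1\ne\varnothing)\le q(1+1/x)+o(1)$. This bounds the average power over the family, and hence the worst-case power. ∎

### S.3 Proof of Lemma 1

We first record the one-dimensional case of a comparison theorem of Bakry and Ledoux (1996).

**Lemma S1.** *Let a density $f$ equal $e^{-\psi}$ on an open interval and zero elsewhere, where $\psi''\ge\kappa^2$ for some $\kappa>0$. Its distribution function $F$ satisfies $(\Phi^{-1}\circ F)'\ge\kappa$ on that interval.*

*Proof.* Fix $x$ in the interval, and put $c=\psi'(x)/\kappa$ and $z=\Phi^{-1}(F(x))$. Taylor's formula gives $f(y)\le f(x)\phi(c+\kappa(y-x))/\phi(c)$ for all $y$. Integrating on each side of $x$ yields
$$\Phi(z)\le\frac{f(x)}\kappa\frac{\Phi(c)}{\phi(c)},\qquad\bar\Phi(z)\le\frac{f(x)}\kappa\frac{\bar\Phi(c)}{\phi(c)}.$$
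The function $\Phi/\phi$ increases and $\bar\Phi/\phi$ decreases. Using the first inequality if $c\le z$ and the second otherwise, we obtain $f(x)\ge\kappa\phi(z)$, which is the claim. ∎

Consider now the product setting. Sections and enlargements of analytic sets are analytic, hence universally measurable, so we prove the result for analytic $A$. Let $A^+$ be the set of points that differ from a point of $A$ in at most one coordinate. By iteration, it suffices to show that
$$\mathbb P(A^+)\ge\Phi\big(\Phi^{-1}(\mathbb P(A))+\sqrt{2/n}\big).$$
For $n=1$, the set $A^+$ is the whole space unless $A$ is empty.

Let $n\ge2$ and $\lambda=\sqrt{2/(n-1)}$. Let $A_y$ be the section of $A$ at last coordinate $y$. Write $\Phi(a(y))$ for its probability under the first $n-1$ coordinates, and put $a^*=\sup_ya(y)$. The section $(A^+)_y$ contains $(A_y)^+$ and every $A_{y'}$. By induction, its probability is at least $\Phi(\max\{a(y)+\lambda,a^*\})$. This settles the cases $a^*=\pm\infty$.

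Otherwise, set $b(y)=\max\{a(y),a^*-\lambda\}$ and $F(x)=\mathbb E\,\Phi(b(Z_n)+x)$. Then
$$\mathbb P(A)\le F(0),\qquad\mathbb P(A^+)\ge F(\lambda).$$
The density of $F$ is $f(x)=\phi(x)\,\mathbb Ee^{-xb-b^2/2}$. Thus $(-\log f)''$ equals one minus the variance of $b$ under a tilted law. Since $b$ takes values in an interval of length $\lambda$, we have $(-\log f)''\ge1-\lambda^2/4$. Lemma S1 gives
$$\Phi^{-1}(F(\lambda))-\Phi^{-1}(F(0))\ge\lambda\sqrt{1-\lambda^2/4}=\frac{\sqrt{2n-3}}{n-1}\ge\sqrt{2/n}.$$
The last inequality is equivalent to $n\ge2$. ∎

### S.4 Proofs of Theorem 5, Proposition 1 and Theorem 6

**Proof of Theorem 5.** Put $\rho=\bar\Phi(z)/\bar\Phi(z-r)$. The ratio $\bar\Phi(u)/\bar\Phi(u-r)$ decreases in $u$, because $\bar\Phi$ is log-concave. Lemma 1 therefore implies that
$$\mathbb P(A)\le\rho\,\mathbb P(A^r)\quad\text{whenever }\mathbb P(A)\le\bar\Phi(z).\tag{6}$$

Define $U(y)=\bigcup_{x:\,d(x,y)\le r}I(x)$. If $d(x,y)\le r$, the triangle inequality and the hypothesis give $I(x)\subseteq U(y)\subseteq O(x)$. For $j\in\mathcal H_0$ and $l\ge1$, let $A_{jl}=\{x:j\in I(x),\ |O(x)|\le l\}$. Then (6) applies to $A_{jl}$, and
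$$A_{jl}^r\subseteq\{y:j\in U(y),\ |U(y)|\le l\}.$$
Using the identity $1/v=\sum_{l\ge v}1/\{l(l+1)\}$ for integers $v\ge1$, we get
$$\mathbb E\,\frac{\mathbf 1\{j\in I\}}{|O|}=\sum_{l\ge1}\frac{\mathbb P(A_{jl})}{l(l+1)}\le\rho\sum_{l\ge1}\frac{\mathbb P(j\in U,\,|U|\le l)}{l(l+1)}=\rho\,\mathbb E\,\frac{\mathbf 1\{j\in U\}}{|U|}.$$
The right sides sum over $j$ to at most $\rho$. ∎

**Proof of Proposition 1.** (a) Take $I=\{j\in\mathcal H_0:T_j>s+2r\}$ and $O=\{j\in\mathcal H_0:T_j>s\}$. The null $T_j$ are 1-Lipschitz, so the inclusion required by Theorem 5 holds. Moreover $|O|\le N(s)$.

Because $r\ge\delta$, there is an admissible $u\in[s+r,s+2r]$. For a null $j$, the $u$-enlargement of $\{T_j\le0\}$ lies in $\{T_j\le u\}$. Lemma 1 then gives $\mathbb P(j\in I)\le\bar\Phi(u)\le\bar\Phi(s+r)$. Theorem 5 bounds the left side of (4) by $\bar\Phi(s+r)/\bar\Phi(s)$. This is at most $e^{-rs}$, since $\phi(x)/\bar\Phi(x)\ge x$.

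(b) Put $l=\lceil\sqrt{n\log(1/\alpha)}\rceil$ and $r=l\delta$. Two samples that differ in at most $2l$ observations coincide once those observations are deleted. Hence $I(x')\subseteq O(x)$ whenever $d(x,x')\le2r$. With $z=\bar\Phi^{-1}(\alpha)$, we have $z\le\sqrt{2\log(1/\alpha)}\le r$. Thus $\bar\Phi(z-r)\ge1/2$, and Theorem 5 gives the bound $2\alpha$. ∎

**Proof of Theorem 6.** (a) The chosen pair passes, so
$$\mathrm{FDP}\le q\sum_{a,b\ge1}\frac{e^b}{a(a+1)b(b+1)}\cdot\frac{\#\{j\in\mathcal H_0:T_j>t_{ab}\}}{N(\sqrt a)}.$$
By (4), the last ratio has expectation at most $e^{-b}$. The remaining weights sum to one.

(b) Choose $a=\lceil t^2\rceil$ and $b=\lceil2\log\{18t^4/(q\eta)\}\rceil$. We have $a(a+1)\le6t^4$, and $b(b+1)\le3e^{b/2}$ for all positive integers $b$. Therefore $a(a+1)b(b+1)e^{-b}\le q\eta$. Moreover $t\le\sqrt a\le t+1/(2t)$, so
$$t_{ab}\le t+\frac{1/2+2b}t+2\delta\le t+h,$$
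where we used $18e^{5/8}<34$. If $(a,b)$ passes, every score above $t+h$ is selected. If it does not, then $N(t+h)\le N(t_{ab})<\eta N(\sqrt a)\le\eta N(t)$. ∎

### S.5 Proof of Theorem 7

For each integer $t\in(J,2J]$, put $n_t=\lceil1/\bar\Phi(t)\rceil$ and $g_t=(\log t)/(2t)$. Let $D=J\sum_tn_t$. Group $t$ consists of $n_t$ standard Gaussian variables, each repeated as the score of $D^{2J-t}$ features. All the underlying Gaussians are independent. Declaring every feature null gives a model that satisfies Assumption 2. In this model, the event $A$ that the procedure makes a discovery has probability at most $q$.

Let $E_t$ be the event that one Gaussian in group $t$ exceeds $t+g_t$ while all others in that group are at most $t$. Since $\phi(x)/\bar\Phi(x)\le x+1/x$ for $x>0$, for large $J$ we have
$$\mathbb P(E_t)=n_t\bar\Phi(t+g_t)\Phi(t)^{n_t-1}\ge\tfrac14e^{-g_t(t+g_t+1/t)}\ge\frac1{5\sqrt t}.$$
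These events are independent. Hence $\Lambda=J^{-1}\sum_t\mathbf 1_{E_t}/\mathbb P(E_t)$ has mean one and variance at most $8J^{-1/2}$. It follows that
$$\frac1J\sum_t\mathbb P(A\mid E_t)=\mathbb E(\Lambda\mathbf 1_A)\le q+3J^{-1/4}.$$
Choose $t$, and then the identity of the exceeding Gaussian, so that the conditional probability of $A$ obeys the same bound.

Take this conditional law as the new model, and declare the copies of the exceeding variable non-null. The underlying variables remain independent, and each is standard Gaussian or truncated to a half-line. By Lemma S1 with $\kappa=1$, each is a 1-Lipschitz function of a standard Gaussian. Every null has median at most zero, so Assumption 2 holds. There are $p_1=D^{2J-t}$ non-nulls, all above $t+g_t$.

It remains to count the nulls above $t$. Group $t$ has none. The groups with $t'>t$ contain at most $p_1/J$ features in total. A variable in a group with $t'<t$ exceeds $t$ with total probability at most
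$$2J\,\bar\Phi(t)/\bar\Phi(t-1)\le2Je^{-J}.$$
The cutoff $t$ therefore has FDR at most $1/J+2Je^{-J}\le2/J$. ∎

### S.6 Proofs of the corollaries

**Corollary 1.** Markov's inequality gives Assumption 1, and Theorem 2 gives FDR control. For power, take $\alpha^*=\theta^2/t^2$. Each non-null satisfies
$$\mathbb P\{|\widehat\beta_j|<(1+\epsilon/2)t\}\le\frac{4\theta^2}{\epsilon^2t^2}\to0.$$
Theorem 3(b) applies with $(1+\epsilon/2)^{-2}$ in place of $1-\epsilon$. ∎

**Corollary 2.** The ranks within a class are identically distributed, and at most $l$ of them are at most $l$. Hence $\mathbb P(\mathrm{rank}_j\le l)\le l/M$ for each null, which gives Assumption 1. Apply Theorem 2, and Theorem 3(b) with $\alpha^*=2Cp_1/M$ and $\epsilon=1/2$. ∎

**Corollary 3.** Consider two response vectors, with fitted vectors $v,v'$ and residuals $e,e'$. Monotonicity of the subdifferential of the penalty gives $\langle e-e',v-v'\rangle\ge0$. Thus $\|e-e'\|^2\le\langle e-e',\boldsymbol Y-\boldsymbol Y'\rangle$, and the residual is a 1-Lipschitz function of the response. Writing $\varepsilon$ as a linear image of a standard Gaussian vector shows that $L=\sigma$ is valid.

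For a null $j$,
$$W_j\le|u_j^\top\varepsilon|+\mu\|\widehat\beta^{(-j)}-\beta_{-j}\|_1.$$
Chebyshev's inequality and the hypothesis give $\mathbb P(W_j>2\sigma+\mu B)\le1/4+1/4$. Hence Assumption 2 holds. ∎
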